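# A graphical criterion for crucial observations under rank dependent utility in extensive-form influence diagrams

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper deals with the representation of strategies in influence diagrams evaluated by rank dependent utility (RDU). For expected utility, the observations on which a decision must depend can be read from the graph. We give a counterpart for RDU, for diagrams with bounded additive utilities whose edges follow the order of observation (extensive form). An observation is *crucial* for a decision if near-optimal strategies cannot always replace it by a summary whose size is independent of the domains and tables. For every absolutely continuous weighting function other than the identity, we characterize the crucial observations by a backward pass over the graph. They are those that influence either a utility node influenced by the decision, or a utility node sharing a future random ancestor with such a node. Longer chains of shared ancestors do not count. All other observations can be replaced simultaneously by summaries whose size depends only on the weighting function, the accuracy and the number $n$ of decisions. For a small fixed accuracy, the worst-case size is a tower of exponentials of height $\Theta(n)$. For a single decision, the criterion extends to arbitrary graphs by means of d-separation.

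*Keywords:* Algorithmic decision theory; Rank dependent utility; Influence diagrams; Requisite observations

## 1. Introduction

An agent who acts under uncertainty usually observes much more than it needs. A major service rendered by influence diagrams [7] is to tell it what can be ignored. When the agent maximizes the expected utility (EU) of a sum of utility nodes, a test on the graph gives the *requisite* observations of each decision [12,14,18]. The decision tables of an optimal strategy need no other argument.

This test fails for the rank dependent utility (RDU) model [16], which weights probabilities by a non-linear function $\varphi$ and thereby accounts for behaviors such as Allais' paradox.

**Example 1.** A firm learns which asset $V\in\{1,\dots,k\}$ it holds, then sells an asset $D$ short. Nature finally draws a vector $H$ of $k$ independent price moves, each equal to $\pm1$ with equal probabilities. The utilities are $U'=H_V$ and $U=-H_D$:
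$$V\to U'\leftarrow H\to U\leftarrow D .$$
Under EU, $V$ is not requisite. Under RDU with $\varphi(p)=p^2$, choosing $D=V$ is worth $0$ and choosing $D\ne V$ is worth $-3/4$. If $V$ is uniform and $k$ is large, a message of fixed length about $V$ recovers almost none of this difference.

Jeantet and Spanjaard [8] showed that an RDU-optimal strategy may even depend on variables that have no influence on the future. They enlarged the space of strategies by inserting edges in the diagram, and closed their paper with two questions: which edges are crucial, and what compact model suits such criteria?

We study both questions at the level of the graph. Since any observation can have some value under RDU, we distinguish the observations that must index a decision table from those for which a bounded summary is enough. Example 1 suggests that every variable connected to the decision by a chain of correlated utilities belongs to the first kind. This turns out to be false. Consider the diagram
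$$V\to U''\leftarrow H'\to U'\leftarrow H\to U\leftarrow D ,$$
where $H$ and $H'$ are drawn after $D$ and the utilities are bounded. Whatever the domains and tables, a number of bits about $V$ polynomial in $1/\varepsilon$ suffices to reproduce the lottery of any strategy within $\varepsilon$. Relevance crosses one correlation between utility nodes, but not two. Our main theorem makes this a necessary and sufficient criterion for diagrams in extensive form, with any number of decisions. The criterion is the same for all absolutely continuous $\varphi$ other than the identity.

The rest of the paper proceeds as follows. Section 2 fixes the notation for RDU and Section 3 reviews earlier work. Section 4 gives the criterion, builds the reduced strategies and bounds the size of their summaries. Section 5 treats arbitrary graphs with one decision. The constructions behind the negative results are in Appendix A.

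## 2. Rank dependent utility

A *weighting function* is a continuous non-decreasing map $\varphi:[0,1]\to[0,1]$ with $\varphi(0)=0$ and $\varphi(1)=1$. As in [8], lotteries are defined directly over utilities. For a finite-valued random utility $Z$ with decumulative function $G_Z(x)=P(Z>x)$,
$$RDU_\varphi(Z)=\int_0^\infty \varphi(G_Z(x))\,dx-\int_{-\infty}^0\bigl(1-\varphi(G_Z(x))\bigr)dx .$$
This criterion is monotone in $Z$ and commutes with increasing affine maps. It reduces to the expectation when $\varphi$ is the identity.

We call $\varphi$ *distorting* if it is absolutely continuous and is not the identity. This covers the non-linear power functions, the usual inverse S-shaped functions, and conditional value at risk.

Let $\omega$ be the modulus of continuity of $\varphi$. If $|Z|,|Z'|\le B$ and $P(Z\neq Z')\le p$, then
$$|RDU_\varphi(Z)-RDU_\varphi(Z')|\le 2B\,\omega(p). \tag{1}$$
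We compare lotteries on $[0,1]$ by the Wasserstein distance $W=\int|G_Z-G_{Z'}|$. The set where $|G_Z-G_{Z'}|>\sqrt W$ has measure at most $\sqrt W$, so
$$|RDU_\varphi(Z)-RDU_\varphi(Z')|\le \omega(\sqrt W)+\sqrt W. \tag{2}$$

## 3. Position of the paper

Graphical tests for requisite observations under EU were developed by Shachter [18], Nielsen and Jensen [14], and Lauritzen and Nilsson [12], among others. Completeness proofs are given by Everitt et al. [5] for one decision and by van Merwijk et al. [19] for several. These tests rely on the additivity of the expectation, which makes correlations between utility nodes irrelevant.

Work on non-linear criteria has mostly enlarged the state instead. One adds the accumulated reward [2], or its joint distribution with the hidden state [3]. Brihaye et al. [4] show that memoryless randomized strategies suffice for cumulative prospect theory with terminal rewards, and Mirzanejad et al. [13] propose a dynamic programming method for rank dependent objectives. Zou et al. [20] study which histories of a given decision problem can share a memory state. These works do not determine which variables of a factored model a decision must read. To our knowledge, no graphical criterion of this kind was known for RDU.

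Our proofs borrow several ideas. The low-rank approximation of Lemma 1 is standard, and is akin to weak regularity [6] and to one-way protocols for inner products [10]. Selecting an action by simulation is the principle of sparse sampling [9]. The removal of randomness is an approximate purification in the spirit of [1]. Forcing later decisions to relay information, and masking it along active paths, follow the pattern of [5,19]. The set systems of Appendix A.3 are the polynomial designs of [15].

## 4. Crucial variables in an influence diagram

### 4.1. Influence diagram formalism

A graph $\mathcal G$ has variables $X_1\prec\dots\prec X_N$, each a random variable or a decision, and utility nodes, which have no children. We write $n$ for the number of decisions. In this section $\mathcal G$ is in *extensive form*:

- the parents of each random variable precede it;
- each decision is made with knowledge of all the variables that precede it.

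Variables that are never observed come after the last decision.

An *instance* of $\mathcal G$ specifies finite domains, conditional probability tables, and non-negative utility tables whose maxima sum to at most $1$. The total utility is the sum of the utility nodes. A *history* is an instantiation of $X_1,\dots,X_t$ for some $t$. A *strategy* gives each decision a value as a function of the history before it, and thus induces a lottery on the total utility. Strategies are pure unless stated otherwise. The *loss* of a strategy is the difference between the best RDU value of a strategy and its own.

### 4.2. RDU, summaries and sufficiency

**Definition 1.** Let $S=(S_D)$ assign to each decision $D$ a set of variables preceding it. A strategy is *$(S,M)$-reduced* if its rule at each $D$ has the form
$$D=\delta_D\bigl(h_{S_D},\mu_D(h)\bigr),$$
where $h_{S_D}$ is the restriction of the history $h$ to $S_D$, and the *summary* $\mu_D$ takes at most $M$ values. The family $S$ is *sufficient* for $\varphi$ if, for every $\varepsilon>0$, there is an $M$ such that every instance of $\mathcal G$ has an $(S,M)$-reduced strategy of loss at most $\varepsilon$.

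In other words, the variables of $S_D$ determine a menu of $M$ options, and the rest of the past only serves to choose within the menu. The important point is that $M$ does not depend on the domains. The notion is therefore of interest when decisions have many options, such as portfolios, routes or vectors of simultaneous choices.

### 4.3. The criterion

Algorithm 1 builds a graph $\mathcal G^*$ in which each decision $D$ has a set $C_D$ of parents. It takes polynomial time and does not read the tables.

> **Algorithm 1: CrucialEdges**
>
> $\mathcal G^*\leftarrow\mathcal G$ without the edges entering decisions;
>
> **for each** decision $D$, from the last to the first, **do**
>
> 1. $F_D\leftarrow$ the utility nodes that are descendants of $D$ in $\mathcal G^*$;
> 2. $K_D\leftarrow$ the other utility nodes that share with some node of $F_D$ an ancestor in $\mathcal G^*$ which is a random variable $H\succ D$;
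> 3. $C_D\leftarrow$ the variables $V\prec D$ from which a directed path of $\mathcal G^*$, with all its interior nodes after $D$, leads to $F_D\cup K_D$;
> 4. add to $\mathcal G^*$ the edges $(V,D)$ for $V\in C_D$.

If step 2 is replaced by $K_D\leftarrow\emptyset$, one obtains the requisite observations of the EU model.

**Example 2.** Let $V\prec D_1\prec D_2\prec H_1\prec H_2$, with parentless random variables $V,H_1,H_2$ and utility nodes $U_1(V,H_1)$, $U_2(D_2,H_1)$, $U_3(D_2,H_2)$, $U_4(D_1,H_2)$. Under EU nothing is requisite. Algorithm 1 finds $F_{D_2}=\{U_2,U_3\}$, $K_{D_2}=\{U_1,U_4\}$ and $C_{D_2}=\{V,D_1\}$, and then $C_{D_1}=\{V\}$. Indeed, $D_2$ may hedge the risk attached to $V$, thereby creating a risk that $D_1$ must hedge in advance. If $D_2$ is replaced by a parentless random variable, then $C_{D_1}=\emptyset$.

**Theorem 1.** *Let $\mathcal G$ be in extensive form with $n$ decisions, and let $C=(C_D)$.*

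*(i) For every $\varepsilon\in(0,1]$ there is an $M$, depending only on $n$ and $\varepsilon$, with the following property. In every instance, the lottery of every strategy is within Wasserstein distance $\varepsilon$ of the lottery of a $(C,M)$-reduced strategy. One can take for $M$ a tower of $O(n)$ exponentials with $1/\varepsilon$ on top. For $n=1$, one can take $\log M$ polynomial in $1/\varepsilon$.*

*(ii) Let $\varphi$ be distorting, and suppose that $C_D\not\subseteq S_D$ for some $D$. There is a constant $c=c(\mathcal G,\varphi)>0$ such that, for every $M$, there is an instance in which every $(S,M)$-reduced strategy has loss at least $c$.*

*Consequently, $S$ is sufficient for a distorting $\varphi$ if and only if $S_D\supseteq C_D$ for every $D$.*

**Proof.** Part (i) is proved in Section 4.4 and part (ii) in Appendix A.2. The last assertion follows from these and (2). □

We call the variables of $C_D$ *crucial* for $D$. By backward induction, each of them has an edge of $\mathcal G$ to a utility node or to a random variable after $D$. The variables without such an edge are those that the edge insertions of [8] make visible to $D$. By Theorem 1, they can all be replaced at once by bounded summaries.

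### 4.4. Building reduced strategies

The proof of (i) has three steps. We show that a bounded function of two independent variables transmits a bounded amount of information between them. We use this to optimize any expected function of the total utility. We finally pass from expectations to lotteries.

**Lemma 1.** *Let $\xi,\zeta$ be independent finite-valued random variables, let $k(\xi,\zeta)\in[0,1]$, and put $(Tf)(\zeta)=E_\xi[k(\xi,\zeta)f(\xi)]$. For $\theta\in(0,1]$, the unit ball of $L^2(\xi)$ can be partitioned into at most $(9/\theta)^{16/\theta^2}$ classes such that $\|Tf-Tf'\|_2\le\theta$ within each class.*

**Proof.** The squared singular values of $T$ sum to $E[k^2]\le1$, so at most $16/\theta^2$ singular values exceed $\theta/4$. Let $P$ be the projection on the corresponding right singular vectors. The unit ball of its range has a $\theta/4$-net of the stated size. Classify $f$ by a net point closest to $Pf$. Within a class, $\|TP(f-f')\|\le\theta/2$ and $\|T(I-P)(f-f')\|\le 2\cdot\theta/4$. □

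Set $\eta=\varepsilon/(3n+3)$. Put two utility nodes in the same *group* if, for every $D$, they are both in $F_D$, both in $K_D$, or both in neither. There are $m\le3^n$ groups. Round the utility of each group down to a multiple of $\eta/m$, and let $\bar Z$ be the sum of the rounded values. It is within $\eta$ of the total utility, and it takes values in a set $\Lambda$ with $|\Lambda|\le m/\eta+1$.

An *ancestor* of a group $\Gamma$ is an ancestor in $\mathcal G^*$ of one of its nodes. The *scope* $sc_t(\Gamma)$ consists of the variables among $X_1,\dots,X_t$ from which a directed path of $\mathcal G^*$ leads to $\Gamma$ with all its interior nodes after $X_t$. If $X_t$ is an ancestor of $\Gamma$, then $sc_{t-1}(\Gamma)$ is obtained from $sc_t(\Gamma)$ by replacing $X_t$ by its parents in $\mathcal G^*$. Otherwise the two scopes are equal. When $X_t$ is a decision $D$, Algorithm 1 gives three cases:

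- If $\Gamma\subseteq F_D$, then $sc_t(\Gamma)\subseteq C_D\cup\{D\}$ and $sc_{t-1}(\Gamma)=C_D$.
- If $\Gamma\subseteq K_D$, then $sc_t(\Gamma)\subseteq C_D$.
- Otherwise $D\notin sc_t(\Gamma)$, and no random variable after $D$ is an ancestor of both $\Gamma$ and $F_D$.

**Lemma 2.** *There is an $M_0=M_0(n,\varepsilon)$ such that, for every $\lambda:\Lambda\to[-1,1]$, some mixture of $(C,M_0)$-reduced strategies maximizes $E[\lambda(\bar Z)]$ up to $3n\eta$ from every history.*

**Proof.** We proceed backward on $t$. At step $t$ we have rules for the decisions after $X_t$, together with the following objects.

(a) A finite family of independent finite-valued *noises*, each *attached* to a random variable after $X_t$. Some noises belong to nature and generate these random variables. The others are the *coins* of the strategy. The rules depend only on the history and the coins.

(b) For each group $\Gamma$, a *signal* $g_\Gamma$ with at most $R$ values. It is a function of $sc_t(\Gamma)$ and of the noises attached to ancestors of $\Gamma$.

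(c) A function $\Phi$ with values in $[-1,1]$ such that, when the rules are followed from any history of length $t$, we have $\lambda(\bar Z)=\Phi((g_\Gamma)_\Gamma)$ for all values of the noises.

For $t=N$ there is no noise, the signals are the rounded group utilities, and $R\le m/\eta+1$.

*At a random variable $X_t$.* Write $X_t$ as a function of its parents and of a new independent noise, which we attach to $X_t$. For instance, the noise may list one draw of $X_t$ for each instantiation of the parents. Substitute this expression in the signals. Properties (a)–(c) are preserved, $R$ is unchanged, and the worst-case suboptimality does not increase.

*At a decision $X_t=D$.* For a history $h$ of length $t-1$, let $Q(h,d)$ be the expectation of $\Phi$ when $D=d$. Let $s=h_{C_D}$. Let $\xi$ gather the noises attached to ancestors of $F_D$, and let $\zeta$ gather the others. By the three cases above:

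- the signals of the groups in $F_D$ depend only on $(s,d,\xi)$;
- the signals of the groups in $K_D$ depend only on $(s,\xi,\zeta)$;
- the remaining signals depend only on $(h,\zeta)$.

Fix $s$. Let $f_{d,x}(\xi)$, $k_y(\xi,\zeta)$ and $e_{h,z}(\zeta)$ be the indicators that these three tuples of signals equal $x$, $y$ and $z$ respectively. If $T_y$ is the operator with kernel $k_y$, then
$$Q(h,d)=\sum_{x,y,z}\Phi(x,y,z)\,\langle T_yf_{d,x},\,e_{h,z}\rangle .$$
The sum has at most $R^m$ terms. Apply Lemma 1 with $\theta=\eta/R^m$ to each $T_y$. Call $d$ and $d'$ equivalent if, for all $x,y$, the functions $f_{d,x}$ and $f_{d',x}$ lie in the same class for $T_y$. This relation depends only on $s$, and it has at most
$$M_1=\bigl\lceil(9/\theta)^{16R^m/\theta^2}\bigr\rceil$$
classes. By the Cauchy–Schwarz inequality, equivalent options satisfy $|Q(h,d)-Q(h,d')|\le\eta$ for *every* $h$ extending $s$. Choose representatives $d_1(s),\dots,d_{M_1}(s)$, with repetitions if needed. This menu satisfies
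$$\max_jQ(h,d_j(s))\ge\max_dQ(h,d)-\eta .$$

It remains to choose within the menu while preserving (b). Let $\nu^0$ denote the current family of noises. Add as new coins $J=\lceil (M_1/\eta)^2\rceil$ independent copies $\nu^1,\dots,\nu^J$ of it, each copy of a noise being attached to the same variable as the original. The rule at $D$ plays $d_j(s)$ for the first $j$ that maximizes
$$\hat Q_j=\frac1J\sum_{i=1}^J\Phi\Bigl(\bigl(g_\Gamma(h,d_j(s),\nu^i)\bigr)_\Gamma\Bigr).$$
We have $E\max_j|\hat Q_j-Q(h,d_j(s))|\le M_1/\sqrt J\le\eta$. Since the new coins are independent of $\nu^0$, this step adds at most $3\eta$ to the suboptimality.

The new signal of $\Gamma$ is the array
$$\bigl(g_\Gamma(h,d_j(s),\nu^i)\bigr)_{1\le j\le M_1,\ 0\le i\le J}.$$
If $\Gamma\subseteq F_D$, it depends on $h$ only through $C_D=sc_{t-1}(\Gamma)$. Otherwise its entries do not involve $d_j(s)$, and it depends on $h$ only through $sc_t(\Gamma)=sc_{t-1}(\Gamma)$. In both cases it uses only noises attached to ancestors of $\Gamma$. The entries with $i\ge1$ determine the chosen $j$, and those with $i=0$ then determine $\lambda(\bar Z)$. Thus (a)–(c) hold with $R$ replaced by $R^{M_1(J+1)}$.

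Once all coins are fixed, the strategy is $(C,M_0)$-reduced, where $M_0$ bounds the $n$ successive values of $M_1$. □

**Proof of Theorem 1(i).** Let $\sigma$ be a strategy and put $\delta=(\eta/|\Lambda|)^2$. Call a history *heavy* if its probability under $\sigma$ exceeds $\delta$. An *exit* is a history of positive probability that is not heavy but whose proper prefixes are. The exits $h_i$ are disjoint events, with probabilities $p_i\le\delta$.

For a strategy $\pi$, let $L_\pi(h_i)\in\mathbb R^\Lambda$ be the distribution of $\bar Z$ when $\pi$ is followed from $h_i$, and put $y_\pi=\sum_ip_iL_\pi(h_i)$. Let $\Pi$ be the finite set of reduced strategies that occur in Lemma 2. For every $\lambda\in[-1,1]^\Lambda$, some $\pi\in\Pi$ satisfies
$$\langle\lambda,y_\pi\rangle\ge\langle\lambda,y_\sigma\rangle-3n\eta.$$
By separation, $y_\sigma$ is within $\ell_1$-distance $3n\eta$ of a convex combination of the $y_\pi$, $\pi\in\Pi$. By Carathéodory's theorem, at most $|\Lambda|+1$ strategies are needed in this combination.

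Assign one of these strategies to each exit, independently and according to the weights of the combination. Let $\tau$ follow $\sigma$ on heavy histories, and the assigned strategy from each exit on. On the remaining histories, which $\tau$ never reaches, use any one of these strategies. The mean of $y_\tau$ is the convex combination, and each coordinate has variance at most $\sum_ip_i^2\le\delta$. Hence some assignment gives
$$\|y_\tau-y_\sigma\|_1\le3n\eta+|\Lambda|\sqrt\delta=(3n+1)\eta .$$
Complete heavy histories contribute equally to both lotteries. Undoing the rounding, the lotteries of $\sigma$ and $\tau$ are at Wasserstein distance at most $(3n+3)\eta=\varepsilon$.

At each decision, the summary of $\tau$ names either a heavy history, or an assigned strategy and an item of its menu. It thus takes at most $1/\delta+(|\Lambda|+1)M_0$ values. In Lemma 2, each decision raises the bounds by a constant number of exponentials, which gives the tower. For $n=1$ we have $m\le3$, so $\log M_1$ is polynomial in $1/\varepsilon$. □

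The summaries need not be tabulated over the whole past. The strategy $\tau$ is described by its menus, the bounded tables $\Phi$, a bounded number of coins per random variable, and an automaton that follows the heavy histories and records the assigned strategy. It chooses within a menu by a bounded number of simulations of the diagram. Up to a factor depending only on $n$ and $\varepsilon$, its number of table entries is therefore the size of the instance plus $\sum_D|\mathrm{dom}(C_D)|$.

### 4.5. Size of the summaries

The tower in Theorem 1 cannot be avoided. Put $\mathrm{tow}(0)=1$ and $\mathrm{tow}(n+1)=2^{\mathrm{tow}(n)}$.

**Theorem 2.** *For every distorting $\varphi$ there is a $c>0$ with the following property. For every $n\ge1$, there is an instance in extensive form, with $n$ decisions and two utility nodes, in which every $(C,\mathrm{tow}(n))$-reduced strategy has loss at least $c$.*

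**Proof.** The construction uses nested families of almost disjoint sets (see Appendix A.3). □

The domains in this construction are necessarily of tower size themselves.

## 5. Crucial variables in the presence of evidence

An observed variable may have unobserved parents, as a symptom does. Any diagram with perfect recall can be put in extensive form by edge reversals [7,17], and Theorem 1(i) then applies to the resulting graph. The sets $C_D$ obtained in this way need not be minimal. For one decision we can give the exact answer.

Let $\mathcal G$ be any acyclic influence diagram with a single decision $D$, which observes a set $O$ of random variables. Definition 1 applies with $h$ an instantiation of $O$. Delete the edges entering $D$. We use two standard equivalent descriptions of d-connection [11,18]. Two nodes outside a set $A$ are d-connected given $A$ if:

- they are joined by a walk whose interior nodes lie in $A$ exactly when they are colliders; equivalently,
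- they are joined by a path avoiding $A$ in the moral graph of the smallest ancestral set containing them and $A$.

Let $F$ be the set of utility descendants of $D$. Let $K$ be the set of other utility nodes that are d-connected to a node of $F$ given $O\cup\{D\}$. Let $C$ be the set of $V\in O$ that are d-connected to a node of $F\cup K$ given $(O\cup\{D\})\setminus\{V\}$.

**Theorem 3.** *In a diagram with one decision, a set $S\subseteq O$ is sufficient for a distorting $\varphi$ if and only if $S\supseteq C$. In that case, the lottery of any strategy is reproduced within Wasserstein distance $\varepsilon$ using a summary whose number of bits is bounded by a fixed polynomial in $1/\varepsilon$.*

**Proof.** Consider the moral graph of $O$ and its ancestors, and the connected components left when $O$ is removed. Given $O$, these components are independent, and the distribution of each depends only on its neighbors in $O$.

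Build a diagram in extensive form as follows. Put $O$ first, as a complete acyclic graph, and then $D$. Next put one random variable for each component, with its neighbors in $O$ as parents. Finally put the remaining random variables in topological order. A remaining random variable or a utility node with a parent in a component takes that component as a parent.

Every strategy has the same lottery in both diagrams. The directed paths examined by Algorithm 1 in the new graph yield paths, with no interior node in $O\cup\{D\}$, in the corresponding moral graphs of the old one. Hence $F_D=F$, $K_D\subseteq K$ and $C_D\subseteq C$, and Theorem 1(i) applies. Necessity is proved in Appendix A.4. □

## 6. Conclusion

We have characterized the observations that an RDU-maximizer cannot replace by a bounded summary, in extensive-form diagrams and in arbitrary diagrams with one decision. Compared with EU, the criterion takes exactly one further step along the correlations between utility nodes. It is the same for every distorting weighting function. The proof yields a representation of near-optimal strategies by menus indexed by the crucial variables, with the choice within a menu made by simulation.

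These are worst-case statements about graphs. They do not rank the edges of a particular instance, and Theorem 2 shows that the summaries can be very large when there are many decisions. Two questions remain open. The first is to identify the graphs for which polynomially many bits suffice. The second is to find the exact criterion for several decisions in the presence of evidence, where a decision may be useful only because it reveals a utility already incurred.

## Appendix A. Proofs

We allow signed utility tables in the constructions. Their entries are bounded independently of the domain sizes, so a final shift and rescaling changes the losses only by a constant factor.

### A.1. Two lemmas on RDU

For an interval $I=[p_0,p_1]\subseteq[0,1]$ of positive length, define the weighting function
$$\psi_I(p)=\varphi\bigl(p_0+(p_1-p_0)p\bigr)-\varphi(p_0)+\bigl(1-\varphi(p_1)+\varphi(p_0)\bigr)p .$$
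The first lemma shows that a background risk turns $\varphi$ into $\psi_I$.

**Lemma 3.** *Let $\varphi$ be absolutely continuous. For all $I$ and $B,\eta>0$, there is a finite-valued $Y$ such that every $Z$ independent of $Y$ with $|Z|\le B$ satisfies*
$$|RDU_\varphi(Y+Z)-RDU_\varphi(Y)-RDU_{\psi_I}(Z)|\le\eta .$$

**Proof.** Partition $[0,1]$ into consecutive intervals $[l_i,r_i]$, one of which is $I$. Let $Y=-3Bi$ with probability $r_i-l_i$. For $|z|\le B$,
$$G_{Y+Z}(-3Bi+z)=l_i+(r_i-l_i)G_Z(z),$$
and elsewhere $G_{Y+Z}=G_Y$. Therefore $RDU_\varphi(Y+Z)=RDU_\varphi(Y)+RDU_{\tilde\psi}(Z)$, where
$$\tilde\psi(p)=\sum_i\bigl[\varphi(l_i+(r_i-l_i)p)-\varphi(l_i)\bigr].$$
The quantity $\sup|\tilde\psi-\psi_I|$ is at most the $L^1$-distance, outside $I$, between $\varphi'$ and its averages on the intervals. It tends to $0$ as the intervals other than $I$ are refined. Finally, $|RDU_{\tilde\psi}(Z)-RDU_{\psi_I}(Z)|\le2B\sup|\tilde\psi-\psi_I|$. □

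The second lemma shows that rare, large stakes act additively.

**Lemma 4.** *Let $\psi$ be a weighting function with finite one-sided derivatives $\alpha=\psi'(0)$ and $\beta=\psi'(1)$, and fix $B,w>0$. Let $|Z|\le B$ and $T\in\{-2,0,2\}$, with $P(T\ne0)\le q$. As $q\to0$, uniformly over the joint distribution of $(Z,T)$,*
$$RDU_\psi\Bigl(Z+\frac wqT\Bigr)=RDU_\psi(Z)+\frac{2w}q\bigl(\alpha P(T=2)-\beta P(T=-2)\bigr)+o(1).$$

**Proof.** On $[-B,B]$ the decumulative function changes by at most $q$, which contributes $o(1)$. On $(B,2w/q-B)$ it equals $P(T=2)$, whose image under $\psi$ is $\alpha P(T=2)+o(q)$. On the next interval of length $2B$ it is at most $q$, and beyond it vanishes. The negative side is symmetric. □

If $\varphi$ is distorting, then $\varphi'$ is not almost everywhere constant. We can thus choose $0<p_0<p_1<1$ at which $\varphi$ has distinct finite derivatives. In A.2 and A.3, $\psi$ denotes the corresponding $\psi_I$. It is absolutely continuous and satisfies $\alpha\ne\beta$. We put $\kappa=|\alpha-\beta|/2$.

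### A.2. Proof of Theorem 1(ii)

Fix $V\in C_D\setminus S_D$. We build an instance in which $D$ must copy $V$.

*Witnesses.* For each decision $D'$ and each $V'\in C_{D'}$, Algorithm 1 provides a witness of one of two kinds, which we fix:

- *direct:* a utility node $U$, with directed paths from $V'$ and from $D'$ to $U$;
- *hedging:* utility nodes $U'\neq U$ and a random variable $H\succ D'$, with directed paths from $V'$ and $H$ to $U'$, and from $D'$ and $H$ to $U$.

These paths lie in $\mathcal G^*$, and all their interior nodes come after $D'$.

*Wires.* The value of each variable will be a tuple of *components*, each a bit string. Initially there are no components and all utilities are zero. To *send* a component along a path, we give each interior node a new component that copies the one at the preceding node, called its *source*. The utility node at the end can then read it.

At a random variable, copying is enforced by the probability table. At a decision, we provisionally impose it as a constraint on strategies, called a *wire*. The source of a wire belongs to a variable that is crucial for that decision. We shall remove the wires one at a time.

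*Tests.* Let $b$ be a component of $D'$ and let $a$ be a component, of the same length, of $V'\in C_{D'}$. A *test of weight $w$* is built from the witness of $(V',D')$.

With a direct witness, send $a$ and $b$ to $U$, and add $w\,\mathbf 1\{a=b\}$ to its table.

With a hedging witness, give $H$ a new independent component $(r,r_0,e)$. Its three parts are independent: $r$ is a uniform string, $r_0$ is a uniform bit, and $e$ is a bit equal to $1$ with probability $q$. Put $\chi(x)=(-1)^{r\cdot x+r_0}$. Send $a$ and $(r,r_0,e)$ to $U'$, and send $b$ and $(r,r_0,e)$ to $U$. Add $(w/q)e\chi(a)$ to $U'$ and $\pm(w/q)e\chi(b)$ to $U$, the sign being that of $\alpha-\beta$.

Both $a$ and $b$ are fixed before $H$ is drawn. Given them, $T=e(\chi(a)\pm\chi(b))$ is symmetric. If $a\ne b$, then $P(T=2)=q/4$. If $a=b$, then $P(T=2)$ is $q/2$ for the plus sign and $0$ for the minus sign. Let $Z$ be the sum of the utility terms present before the test. By Lemma 4, every mixed strategy that respects the new wires has value
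$$RDU_\psi(Z)+k-\kappa w\,P(a\ne b)+o(1) \tag{3}$$
under $\psi$, where $k=w\max(\alpha-\beta,0)$. The error is controlled by $\psi$, $q$, $w$ and a bound on $|Z|$ alone.

*The initial gap.* Give $V$ a uniform $\ell$-bit component. Give $D$ an unwired $\ell$-bit component with that source, and add a test of weight $1$ for this pair. No other component will be added to $D$ or to any variable before it.

Fix $\rho\in(0,1/2]$ with $\varphi(\rho),\psi(\rho)\le1/2$. The *honest* strategy copies the source of every component of every decision, whether wired or not. A mixed strategy that respects the wires is *poor* if $P(D=V)\le\rho$. The *gap* is the value of the honest strategy minus the supremum of the values of poor strategies.

If the first test is direct, the gap is at least $1/2$ under both $\varphi$ and $\psi$. If it is hedging, (3) gives a gap of at least $\kappa/4$ under $\psi$ for small $q$.

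*Removing a wire.* Suppose that the gap is at least $\gamma>0$ and that the total utility is bounded by $B$ in absolute value. Take a wire $b=a$ at a decision $D'\succ D$. Remove it and add a test for this pair.

Let $\tau'$ be a poor strategy of the new problem. Let $p=P(a\neq b)$, and let $Z'$ be the sum of the old utility terms under $\tau'$. Define a mixed strategy $\tau$ of the old problem as follows. It simulates the new components privately and follows $\tau'$. If $\tau'$ is about to set $b\ne a$, it plays honestly from then on. The strategy $\tau$ respects the old wires, and it is poor because $D\prec D'$. Its utility $Z$ satisfies $P(Z\ne Z')\le p$.

For a direct test, take $w=2B$. Then $Z'+w\mathbf 1\{a=b\}\le Z+w$ always, while the honest strategy gains exactly $w$. The gap remains at least $\gamma$, whichever weighting function is in use.

For a hedging test, we work under $\psi$, with modulus of continuity $\omega$. Choose $w$ so that
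$$2B\omega(p)\le\kappa wp+\gamma/4\quad\text{for all }p\in[0,1].$$
Then choose $q$ so that the error in (3) is at most $\gamma/8$. By (1) and (3), the value of $\tau'$ is at most $RDU_\psi(Z)+k+3\gamma/8$. The value of the honest strategy increases by at least $k-\gamma/8$. The gap remains at least $\gamma/2$.

Each removal creates wires only at strictly later decisions. If wires are removed in temporal order, the process therefore ends after a number of steps that depends only on $\mathcal G$.

*Returning to $\varphi$.* If no random variable after $D$ is an ancestor of a utility node in $\mathcal G^*$, all the witnesses used are direct, and we work under $\varphi$ throughout. Otherwise let $X^*$ be the last such variable, and proceed in three phases.

1. Working under $\psi$, remove all wires at decisions before $X^*$.
2. Give $X^*$ an independent component encoding the variable $Y$ of Lemma 3. Send it to a utility node and add $Y$ to that table. All components of the decisions after $X^*$ are still wired, so the rest of the utility is independent of $Y$ under every strategy. With a small enough $\eta$ in Lemma 3, at least half of the gap is retained under $\varphi$.
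3. Remove the remaining wires. They lie at decisions after $X^*$, whose witnesses are all direct.

We obtain an ordinary instance of $\mathcal G$. Its utility bounds and the positive lower bound on its gap do not depend on $\ell$. Every variable before $D$ other than $V$ has a single value. An $(S,M)$-reduced strategy thus uses at most $M$ options at $D$, so that $P(D=V)\le M2^{-\ell}$. For large $\ell$ it is poor. □

### A.3. Proof of Theorem 2

*Nested families.* Put $r_0=16$, $k_i=r_i/2^{i+3}$ and $r_{i+1}=r_i^{k_i}$. These numbers are powers of two. The numbers $y_i=\sqrt{r_i}$ satisfy $y_0=4$ and $y_1=16$. For $i\ge1$, induction gives $y_i\ge2^{i+3}$, hence $k_i\ge y_i$ and $y_{i+1}\ge2^{y_i}$. Thus $y_i\ge\mathrm{tow}(i+2)$.

We define sets $\Sigma_i$ of size $r_i^2$. Let $\Sigma_0=\{1,\dots,A\}$ with $A=256$. Identify $\Sigma_i$ with the plane over the field with $r_i$ elements, and let $\Sigma_{i+1}$ consist of the graphs of the polynomials of degree less than $2k_i$. Each element of $\Sigma_{i+1}$ is a subset of $\Sigma_i$ of size $r_i$. Two distinct elements share at most $2k_i=2^{-i-2}r_i$ points.

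*The diagram.* The temporal order is
$$V_{n-1}\prec D_{n-1}\prec\dots\prec V_0\prec D_0\prec H_1\prec H_2 .$$
The variables $V_i$ and $D_i$ take values in $\Sigma_i$. The variable $V_{n-1}$ is uniform, and $V_i$ is a uniform element of the set $V_{i+1}$. The variables $H_1,H_2$ have no parents. The node $U_1$ has parents $V_0,H_1$, and the node $U_2$ has as parents $H_2$ and all the decisions. Algorithm 1 gives $F_{D_i}=\{U_2\}$ and $K_{D_i}=\emptyset$, so each $C_{D_i}$ contains only decisions. In particular $C_{D_{n-1}}=\emptyset$.

Call the decisions *consistent* if $D_i\in D_{i+1}$ for all $i<n-1$. Call a play *successful* if they are consistent and $D_0=V_0$. Choosing $D_i=V_i$ for all $i$ always succeeds. On the other hand, given any history with $D_{i+1}\ne V_{i+1}$, the probability that $V_i\in D_{i+1}$ is at most $2^{-i-2}$. A $(C,\mathrm{tow}(n))$-reduced strategy therefore succeeds with probability at most
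$$\frac{\mathrm{tow}(n)}{|\Sigma_{n-1}|}+\sum_{i\ge0}2^{-i-2}\le\frac34 .$$

*The utilities.* Since $\psi$ is absolutely continuous and not linear, there is a $q_1\in(0,1)$ at which it has a finite derivative $\psi'(q_1)\ne\beta$. Let $J_*$ be uniform on $\{0,\dots,A+1\}$. For $d\in\Sigma_0$, obtain the distribution of $J_d$ by adding $\pm(1,-2,1)/(2A+4)$ to the probabilities of $d-1,d,d+1$, the sign being that of $\psi'(q_1)-\beta$. Then $E[J_d]=E[J_*]$ and, for $v\in\Sigma_0$,
$$E(v-J_d)^+=E(v-J_*)^+\pm\frac{\mathbf 1\{v=d\}}{2A+4}. \tag{4}$$

Let $H_1$ be a bit $e_1$ equal to $1$ with probability $q_1$. Let $H_2$ consist of a bit $e_2$ equal to $1$ with probability $q$, and of independent draws of $J_*$ and of all the $J_d$. Put $J=J_{D_0}$ if the decisions are consistent, and $J=J_*$ otherwise. Set
$$U_1=e_1(A+V_0),\qquad U_2=-e_2(A+J),\qquad Z=U_1+U_2 .$$
For $x\ge A$, $G_Z(x)$ does not depend on the strategy. For $0\le x<A$, it equals $(1-q)q_1+qq_1P(V_0-J>x)$. For $x<0$, it equals $1-qP(Z\le x\mid e_2=1)$. Expand $\psi$ at $q_1$ and at $1$, and note that $E[V_0]$ and $E[J]$ do not depend on the strategy. This gives
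$$RDU_\psi(Z)=k+qq_1\bigl(\psi'(q_1)-\beta\bigr)E(V_0-J)^++o(q),$$
where $k$ does not depend on the strategy, and the error is uniform in the strategy and in $n$.

By (4), the value is a constant plus $c'q$ times the probability of success, up to $o(q)$, where $c'>0$ depends only on $\psi$. For a small fixed $q$, reduced strategies thus lose at least $c'q/8$ under $\psi$. Finally, include in $H_2$ the independent variable $Y$ of Lemma 3 and add it to $U_2$. This retains half of the loss under $\varphi$. Neither this loss nor the utility bounds depend on $n$. □

### A.4. Necessity in Theorem 3

Let $V\in C\setminus S$. Take a d-connecting walk from $V$ to a node $U'\in F\cup K$ that does not return to $V$, and cut it at its colliders. Each piece has a top node from which its edges point away. Give each top a new uniform $\ell$-bit component and copy it down the piece, except that a collider records only the exclusive or of the two strings that reach it. Distinct visits to a node use distinct components.

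Then $V$ reveals the first string, the colliders reveal the successive differences, and all other interior nodes are unobserved. The string $a$ that reaches $U'$ is therefore a function of $O$, and it is uniform and independent of $O\setminus\{V\}$. The decision $D$ will contain a guess $b$ of $a$. An $(S,M)$-reduced strategy has $P(b=a)\le M2^{-\ell}$.

If $U'\in F$, copy $b$ along a directed path to $U'$ and pay $\mathbf 1\{a=b\}$. The loss is at least $1-\varphi(M2^{-\ell})$, which tends to $1$.

If $U'\in K$, apply the same construction, independently, to a walk that d-connects $U'$ to some $U\in F$ given $O\cup\{D\}$. This time use strings of $2^\ell$ bits, indexed by the $\ell$-bit strings. Then $U'$ receives a string $H$ that is uniform and independent of $O$, and $U$ receives $H\oplus y$, where $y$ is a function of $O$. The string $a$ remains independent of $O\setminus\{V\}$. Let $D=(b,b_0)$ with $b_0$ a bit, and copy it to $U$. Set
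$$U'=(-1)^{H[a]},\qquad U=(-1)^{(H\oplus y)[b]+b_0}.$$

An unrestricted strategy can take $b=a$ and make the two signs always opposite or always equal. Under $\psi_I$ it obtains $\max\{0,\,4\psi_I(1/2)-2\}$. When $b\ne a$, the two signs are independent. By (1), as $\ell\to\infty$ the value of every reduced strategy tends uniformly to
$$2\psi_I(1/4)+2\psi_I(3/4)-2 .$$

We choose $I$ so that this limit is strictly smaller. If $\varphi$ is not concave, take an interval inside which $\varphi$ lies strictly below its chord. Then $\psi_I(p)<p$ on $(0,1)$, and the limit is negative. If $\varphi$ is concave, center $I$ at an interior point near which $\varphi$ is not affine. Then $\psi_I(1/4)+\psi_I(3/4)<2\psi_I(1/2)$.

Finally, generate the variable $Y$ of Lemma 3 at the top of the first piece of the second walk, copy it to $U'$, and add it to that table. It is unobserved, so Lemma 3 gives a positive loss under $\varphi$ that does not depend on $M$. □
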